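\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\mathfrak{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Av}{Av}

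\title{Eigenvalue Likelihood Ratio and Weak Detection\\ in Centered Block Models and Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider centered Gaussian block models, in which the communities are encoded only in the variances, and ask how much of the community structure survives in the joint law of all eigenvalues. Blocks of variance zero are allowed, so that band matrices are included. For a fixed connected community graph with a loop, and for band width $W\asymp N$, we prove that this law is close in total variation to an explicit reweighting of the GOE law. This gives the error of the best test based on the eigenvalues, and it shows that cospectral community graphs cannot be told apart. For a growing number of communities we find the threshold for reliable detection in two standard families. We also compute the relative entropy with respect to the GOE, after a negligible regularization, up to an additive error $N^{-c}$. For band matrices with $N^{1-c}\le W\le N/5$ it is of order $(N/W)^2$.
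\end{abstract}

\section{Introduction}\label{sec:intro}

We study what the eigenvalues of a block model can reveal about its communities after the mean of the matrix has been removed.

\vskip10pt
\textbf{Centered Stochastic Block Model:}
Han, Lee and Yang \cite{HLY} write the rescaled adjacency matrix of a stochastic block model (SBM) as a low-rank signal plus a noise matrix $H$, which they call a centered SBM. More generally, they allow any noise with independent centered entries whose variances are constant on blocks and sum to one in each row. They detect the communities through the shift that the signal causes in the linear spectral statistics (LSS). The noise, however, has communities of its own. If there are $K$ of them, and the variances within and between the communities are
\begin{equation}\label{eq:sym}
\frac{1+(K-1)\zeta}{N}\qquad\text{and}\qquad\frac{1-\zeta}{N},
\end{equation}
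then the parameter $\zeta$, which appears in the appendices of \cite{HLY}, measures their strength. Near the Kesten--Stigum threshold, the case emphasized there, $\zeta$ tends to zero. For fixed $K$ and $\zeta\neq0$ the communities are easily read off from the squared entries of $H$, but the limiting spectral density is the semicircle law for every $\zeta$.

\vskip10pt
\textbf{Main Problem:}
Suppose that all $N$ eigenvalues of $H$ are observed exactly. How well can one decide whether $H$ has communities, and which features of the community graph can one learn? For Bernoulli entries the eigenvalue law is discrete and is singular to that of the Gaussian orthogonal ensemble (GOE) for a trivial reason, so we take Gaussian entries.

Central limit theorems (CLT) for the LSS and universality of local statistics do not answer the question, because each of them concerns a small class of tests. The main difficulty arises when some pairs of communities do not interact. The law of $H$ is then carried by a subspace of codimension of order $N^2$. It has no GOE component, so Dyson Brownian motion does not apply, and it is not even clear that the eigenvalues have a joint density.

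\vskip10pt
\textbf{Main Contribution:}
\begin{enumerate}[(1)]
\item We find the limiting likelihood ratio of the entire spectrum with respect to the GOE. Its logarithm is a quadratic function of the Chebyshev statistics (Theorem \ref{thm:LR}).
\item We obtain the optimal error among all tests based on the eigenvalues, and we show that the eigenvalues retain only the spectrum of the community graph (Corollaries \ref{cor:test} and \ref{cor:graph}).
\item We compute the relative entropy of the spectrum, allowing the band width to be smaller than $N$ by a small power of $N$ (Theorem \ref{thm:KL}).
\item We locate the transition from weak to reliable detection for the model \eqref{eq:sym} with arbitrary $K$ and for band matrices (Theorem \ref{thm:transition}).
\end{enumerate}

The proof starts from an exact integration by parts formula for the eigenvalues. It differs from the GOE formula by two $N\times N$ matrices of eigenvector overlaps, whose entries have size $1/N$ and fluctuate on the same scale. The main step is to compute their conditional expectations given the whole spectrum. For this we show that neighboring eigenvectors can be rotated into each other, without leaving the support of $H$, while the vector of eigenvalues moves by only about $N^{-3/2}$.

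\vskip10pt
\textbf{Related Works:}
CLTs for the LSS under a variance profile were proved by Anderson and Zeitouni \cite{AZ} and by Li and Xu \cite{LX}. The Gaussian limit \eqref{eq:nu} below is theirs, up to our convention on the diagonal. What is new is that it carries all the information in the spectrum. Tests based on the LSS for a signal in the mean were developed in \cite{BM,CL,HLY}.

Local universality for block band matrices with finitely many blocks is due to Shcherbina \cite{Sh}, and for $W\asymp N$ to Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY}. It is now known for $W\geq N^{1/2+\epsilon}$ \cite{YY,ER25}; see \cite{GR} for the critical regime. These results concern local statistics, and they hold far beyond the range in which the full spectrum is contiguous to that of the GOE.

The closest results on the full spectrum that we know are the following. Figalli and Guionnet \cite{FG} constructed transport maps, accurate in total variation, for several-matrix models in a perturbative regime. Chen and Li \cite{ChL} proved that if low-degree polynomials cannot distinguish a matrix from the GOE, then its spectrum is close to the GOE spectrum in total variation once a fixed amount of GOE noise is added. Our models are not perturbative, no noise is added in Theorem \ref{thm:LR}, and the limiting likelihood ratio is not constant.

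We use several known ideas. Bounding the entropy through a Stein kernel and the Ornstein--Uhlenbeck semigroup is due to Ledoux, Nourdin and Peccati \cite{LNP}; see \cite{LLW} for Stein's method for the LSS. Our overlap bound is a form of eigenstate thermalization \cite{CES,ER24}, which we prove by the method of characteristics as in \cite{SW,CEH,YY}. Rotations of pairs of eigenvectors generate the eigenvector flow studied by Bourgade and Yau \cite{BY}.

\vskip10pt
\textbf{Definition of the Model:}

\begin{definition}[Centered Gaussian block model]
A \emph{profile} is a symmetric $N\times N$ matrix $S$ with non-negative entries and row sums one. Let $H$ be real symmetric, with independent entries $H_{ij}\sim\mathcal N(0,(1+\delta_{ij})S_{ij})$ for $i\le j$. We denote by $P_S$ the law of its eigenvalues $\lambda_1\le\dots\le\lambda_N$, and by $Q$ the same law for the GOE, $S_{ij}=1/N$.
\end{definition}

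Compared with \cite{HLY}, the diagonal variances are doubled so that the flat profile is exactly the GOE. We write
\[
NS_{ij}=1+\sum_{a\ge1}\zeta_a d_a(i)d_a(j),\qquad \theta_\ell:=\Tr S^\ell-1=\sum_{a\geq 1}\zeta_a^\ell,
\]
where $1,d_1,d_2,\dots$ are real and orthonormal for the uniform probability measure on $\{1,\dots,N\}$. We set $\theta_{\ell/2}=0$ for odd $\ell$.

\begin{definition}[Admissible profile]
Fix $c_0\in(0,1)$. For $M\ge1/c_0$, a profile is \emph{$M$-admissible} if
\begin{enumerate}[({A}1)]
\item $NS_{ij}\le M$, $|d_a(i)|\le M$ and $\sum_a|\zeta_a|\le M\log N$,
\item $-1+c_0\le\zeta_a\le1-1/M$ for all $a$,
\item $\Tr S^\ell\ge1/M$ for all $\ell\ge1$.
\end{enumerate}
A sequence of profiles is \emph{regular} if this holds with $c_0$ and $M$ independent of $N$.
\end{definition}

No lower bound on $S_{ij}$ is assumed. Note that $|\theta_1|\le M$ and $|\theta_\ell|\le M(1-1/M)^{\ell-2}$ for $\ell\geq2$.

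A symmetric stochastic $K\times K$ matrix $B$, the \emph{community graph}, defines the profile $S_{ij}=\frac KNB_{\alpha\beta}$ for $i\in C_\alpha$, $j\in C_\beta$, where $C_1,\dots,C_K$ are communities of equal size. The model \eqref{eq:sym} is an example. In the \emph{ring model}, $B_{\alpha\beta}=1/(2W+1)$ if the distance between $\alpha$ and $\beta$ in $\mathbb Z_K$ is at most $W$, and $B_{\alpha\beta}=0$ otherwise, where $3\le 2W+1\le K$. This is a block band matrix for $W=1$ and the periodic band matrix for $K=N$.

\vskip10pt
\textbf{Organization of the Paper:}
Sections \ref{sec:reg} and \ref{sec:grow} state the results. Section \ref{sec:entropy} derives the entropy formula from three propositions, and Section \ref{sec:LR} deduces the remaining theorems. Section \ref{sec:concl} lists open problems. The three propositions are proved in the appendices. The only result from random matrix theory that we quote is the rigidity of the eigenvalues.

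\section{Main Results - Regular Profiles}\label{sec:reg}

\subsection{Likelihood ratio of the eigenvalues}

Let $T_\ell$ be the Chebyshev polynomial of the first kind, and let $\varepsilon_\ell$ be $1$ for even $\ell$ and $0$ for odd $\ell$. Define
\begin{equation}\label{eq:nu}
X_\ell:=\sum_{k=1}^N2T_\ell(\lambda_k/2)+N\mathbf 1_{\ell=2},\qquad
\nu_\theta:=\bigotimes_{\ell\ge1}\mathcal N\big(\varepsilon_\ell+\theta_{\ell/2},\,2\ell(1+\theta_\ell)\big).
\end{equation}
The first $n$ coordinates of $\nu_\theta$ have density $\Lambda_n^\theta$ with respect to those of $\nu_0$, where
\[
\log\Lambda_n^\theta(X)=\sum_{\ell=1}^n\Big[\frac{(X_\ell-\varepsilon_\ell)^2}{4\ell}-\frac{(X_\ell-\varepsilon_\ell-\theta_{\ell/2})^2}{4\ell(1+\theta_\ell)}-\frac12\log(1+\theta_\ell)\Big].
\]

\begin{theorem}[Likelihood ratio]\label{thm:LR}
Let $S$ be a regular sequence such that $\theta_\ell\to\vartheta_\ell$ for each $\ell$. Then $P_S$ and $Q$ are mutually contiguous. The density $\mathcal L_N$ of the absolutely continuous part of $P_S$ with respect to $Q$ satisfies
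\begin{equation}\label{eq:LR}
\lim_{n\to\infty}\limsup_{N\to\infty}Q\big(|\mathcal L_N-\Lambda_n^\vartheta(X)|>\epsilon\big)=0\qquad(\epsilon>0).
\end{equation}
If $S'$ is a second such sequence, with limits $\vartheta'_\ell$, then
\begin{equation}\label{eq:TV}
\TV(P_S,P_{S'})\to\TV(\nu_\vartheta,\nu_{\vartheta'}).
\end{equation}
\end{theorem}

We prove Theorem \ref{thm:LR} and its corollaries in Section \ref{sec:LR}. By passing to subsequences, contiguity holds for every regular sequence. Any property that the GOE spectrum has with probability tending to one is therefore shared by the spectrum of $H$.

\subsection{Detection}

Consider the hypotheses $\boldsymbol H_1:\lambda\sim Q$ and $\boldsymbol H_2:\lambda\sim P_S$. The error of a test is the sum of its type-I and type-II errors.

\begin{corollary}\label{cor:test}
In the setting of Theorem \ref{thm:LR}, the smallest error of any test based on the eigenvalues converges to $1-\TV(\nu_\vartheta,\nu_0)>0$. The test that rejects $\boldsymbol H_1$ when $\Lambda_n^\vartheta(X)>1$ attains this value as $N\to\infty$ and then $n\to\infty$.
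\end{corollary}

In contrast to the test of \cite{HLY}, the statistic $\log\Lambda^\vartheta_n$ is not an LSS, because the communities also change the variances of the $X_\ell$.

\begin{corollary}\label{cor:graph}
Let the community graph $B$ be independent of $N$. If $B$ is irreducible and $\Tr B>0$, then $P_S$ and $Q$ are mutually contiguous. Otherwise $\TV(P_S,Q)\to1$. For two graphs $B,B'$ of the first kind, $\TV(P_S,P_{S'})\to0$ if and only if $B$ and $B'$ have the same non-zero eigenvalues with the same multiplicities.
\end{corollary}

For example, the lazy random walks on two connected cospectral regular graphs give matrices with different patterns of zero blocks, and no function of the eigenvalues distinguishes them asymptotically better than a coin toss.

\section{Main Results - Growing Number of Communities}\label{sec:grow}

\subsection{Relative entropy}

Let $H^{\rm GOE}$ be an independent GOE matrix. The matrix $e^{-t/2}H+\sqrt{1-e^{-t}}H^{\rm GOE}$ has the profile $S(t)_{ij}=e^{-t}S_{ij}+(1-e^{-t})/N$. We write $P_t:=P_{S(t)}$. Passing from $S$ to $S(t)$ multiplies $\theta_\ell$ by $e^{-\ell t}$ and preserves $M$-admissibility. Throughout the paper,
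\[
\delta:=10^{-5},\qquad\sigma:=\delta/5000,\qquad t_0:=N^{-2+\delta},
\]
and
\[
\mathcal H(S):=\sum_{\ell\ge1}\Big[\frac{\theta_\ell-\log(1+\theta_\ell)}2+\frac{\theta_\ell^2}{8\ell}\Big]=\KL(\nu_\theta\|\nu_0).
\]

\begin{theorem}[Relative entropy]\label{thm:KL}
There is $c>0$, depending only on $c_0$, such that for all large $N$ and every $N^c$-admissible profile $S$,
\begin{equation}\label{eq:KL}
\TV(P_S,P_{t_0})\le N^{-c},\qquad \big|\KL(P_{t_0}\|Q)-\mathcal H(S)\big|\le N^{-c}.
\end{equation}
If $S_{ij}\ge N^{-2}$ for all $i,j$, then also $|\KL(P_S\|Q)-\mathcal H(S)|\le N^{-c}$.
\end{theorem}

We prove Theorem \ref{thm:KL} in Section \ref{sec:entropy}. The regularization gives the vanishing entries a variance of about $N^{-3+\delta}$, and the first bound says that the spectrum does not notice it. We have not optimized any exponent.

\subsection{Phase transition}

\begin{theorem}[Phase transition]\label{thm:transition}
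Let $K\geq2$, $\zeta$ and $W$ depend on $N$ in an arbitrary way.
\begin{enumerate}[(a)]
\item In the model \eqref{eq:sym}, $P_S$ and $Q$ are mutually contiguous if the ratio of the two variances stays bounded away from $0$ and $\infty$. If it tends to $0$ or $\infty$, then $\TV(P_S,Q)\to1$.
\item In the ring model let $r=K/(2W+1)$. If $r$ is bounded, then $P_S$ and $Q$ are mutually contiguous. If $r\to\infty$, then $\TV(P_S,Q)\to1$. For $2\le r\le N^{c/3}$ the bounds \eqref{eq:KL} hold, and $\mathcal H(S)\asymp r^2$.
\end{enumerate}
\end{theorem}

Thus the spectrum of a periodic band matrix is contiguous to that of the GOE exactly when $W\asymp N$. We prove Theorem \ref{thm:transition} in Section \ref{sec:LR}.

\section{Relative Entropy of the Eigenvalues}\label{sec:entropy}

In this section and in the appendices, $S$ is $M$-admissible with $M=N^{o(1)}$. We use the stochastic domination $\prec$ recalled in Appendix \ref{app:pre}, which absorbs powers of $M$ and $\log N$. For a vector, matrix or array $h$, we write $|h|$ for its Euclidean norm and $\|h\|_2=(\E|h|^2)^{1/2}$. The operator norm is $\|\cdot\|$.

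\subsection{Integration by parts}

Equip the symmetric matrices with $\langle X,Y\rangle=\Tr XY$, and let $D_a=\mathrm{diag}(d_a)$. The covariance of $H$ is $\frac2N\Sigma$, where
\[
\Sigma X=NS\circ X=X+\sum_a\zeta_aD_aXD_a .
\]
Hence, for a smooth vector field $\Phi$ on this space that grows polynomially together with its derivatives,
\begin{equation}\label{eq:IBP}
\frac N2\,\E\langle H,\Phi\rangle=\E\operatorname{div}(\Sigma\Phi).
\end{equation}
This does not require $\Sigma$ to be invertible.

Let $u_k$ be orthonormal eigenvectors of $H$, and set $g_{kl}=\lambda_k-\lambda_l$. For a direction $V$ we write $V_{kl}=u_k^TVu_l$, and similarly $D^a_{kl}=u_k^TD_au_l$. At a simple spectrum,
\begin{equation}\label{eq:pert}
\partial_V\lambda_k=V_{kk},\qquad\partial_Vu_k=\sum_{l\ne k}\frac{V_{lk}}{g_{kl}}u_l .
\end{equation}
The two overlap matrices are
\[
A_{kl}:=\sum_a\zeta_a(D^a_{kl})^2,\qquad A'_{kl}:=\sum_a\zeta_aD^a_{kk}D^a_{ll}.
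\]

We call $\Phi$ a \emph{spectral field} if moreover $\Phi(OXO^T)=O\Phi(X)O^T$ for all orthogonal $O$. Then $\Phi=\sum_k\phi_k(\lambda)u_ku_k^T$, and we identify $\Phi$ with $\phi$. Put $\phi[k,l]=(\phi_k-\phi_l)/g_{kl}$, extended by continuity. Consider the orthonormal basis $e_{kk}=u_ku_k^T$ and $e_{kl}=(u_ku_l^T+u_lu_k^T)/\sqrt2$ for $k<l$. By \eqref{eq:pert}, $\partial_{e_{ll}}\Phi=\sum_k\partial_l\phi_k\,e_{kk}$ and $\partial_{e_{kl}}\Phi=\phi[k,l]e_{kl}$. Also,
\[
\langle e_{kk},\Sigma e_{ll}\rangle=\delta_{kl}+A_{kl},\qquad\langle e_{kl},\Sigma e_{kl}\rangle=1+A_{kl}+A'_{kl}\quad(k<l).
\]
Therefore \eqref{eq:IBP} becomes
\begin{equation}\label{eq:exact}
\E\Big[\dv\phi+\sum_{k,l}A_{kl}\partial_l\phi_k+\sum_{k<l}(A_{kl}+A'_{kl})\phi[k,l]\Big]=0,
\end{equation}
where $\dv$ is the divergence with respect to the GOE,
\[
\dv\phi:=\operatorname{div}\Phi-\frac N2\langle H,\Phi\rangle=\sum_k\partial_k\phi_k+\sum_{k<l}\phi[k,l]-\frac N2\sum_k\lambda_k\phi_k .
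\]

\subsection{Estimates on the overlaps}

Let $U_n(2\cos\alpha)=\sin((n+1)\alpha)/\sin\alpha$ and $L=\lceil M\log^2N\rceil$. The $\theta_\ell$ with $\ell>L/2$ are smaller than any power of $N$. Let $\omega$ be a smooth cutoff on the scale $L^{-2}$, equal to $1$ for $|x|\le2+L^{-2}$ and to $0$ for $|x|\ge2+2L^{-2}$. For $\ell\le L$ define
\[
v_\ell:=\omega U_{\ell-1},\qquad\bv_\ell:=N^{-1/2}(v_\ell(\lambda_k))_{k=1}^N,\qquad\bar A:=\sum_{\ell\le L}\theta_\ell\bv_\ell\bv_\ell^T .
\]
By Markov's inequality for polynomials, each derivative of $v_\ell$ is bounded by $N^{o(1)}$. In the proofs we also insert the factor $\omega(\lambda_k)$ in the definition of $X_\ell$, which changes nothing with overwhelming probability. By Lemma \ref{lem:cheb},
\begin{equation}\label{eq:cheb}
X_\ell=O_\prec(1),\qquad\langle\bv_\ell,\bv_n\rangle=\delta_{\ell n}+O_\prec(N^{-1}),\qquad\dv\bv_\ell=\frac{\sqrt N}2(\varepsilon_\ell-X_\ell)+O_\prec(N^{-1/2}).
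\end{equation}
Let $\hat k=\min(k,N+1-k)$, and let $\Delta_k=N^{-2/3}\hat k^{-1/3}$ be the typical spacing. Note that $|\Delta|^2\le C/N$.

\begin{proposition}[Size of the overlaps]\label{prop:ETH}
Uniformly in $a,k,l$, we have $(D^a_{kl})^2\prec N\Delta_k\Delta_l$. In particular, $|A_{kl}|+|A'_{kl}|\prec N\Delta_k\Delta_l\le N^{-1/3}$ and $|A|+|A'|\prec1$.
\end{proposition}

\begin{proposition}[Overlaps given the spectrum]\label{prop:avg}
Let $h=(h_{kl}(\lambda))$ be any array of smooth functions that grow polynomially together with their derivatives. Then, uniformly in $h$,
\[
\Big|\E\sum_{k,l}(A-\bar A)_{kl}h_{kl}\Big|+\Big|\E\sum_{k,l}A'_{kl}h_{kl}\Big|\prec N^{-\sigma}\big(\|h\|_2+N^{-3/2+\delta/4}\|\nabla h\|_2\big).
\]
\end{proposition}

\begin{proposition}[Removing the regularization]\label{prop:small}
We have $\TV(P_S,P_{t_0})\prec N^{-\delta/2}$.
\end{proposition}

These are proved in Appendices \ref{app:ETH}, \ref{app:avg} and \ref{app:small}, respectively.

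\subsection{The score function}

Let $\sD\phi$ be the array of all $\partial_l\phi_k$ and all $\phi[k,l]$ with $k<l$. For a spectral field $\phi$, and for a smooth conjugation-invariant function $w$ with the same growth, set
\begin{align*}
\tn\phi&:=\sqrt N\|\phi\|_2+\|\sD\phi\|_2+N^{-3/2+\delta/4}\|\nabla\sD\phi\|_2,\\
\tn w&:=\sqrt N\|w\|_2+\|\nabla w\|_2+N^{-3/2+\delta/4}\|\nabla^2w\|_2,
\end{align*}
where the gradients are taken in $\lambda$. We have the deterministic bounds $|\bv_\ell|+|\nabla\bv_\ell|+|\nabla^2\bv_\ell|\prec1$ and $|\sD\bv_\ell|+|\nabla\sD\bv_\ell|\prec\sqrt N$. By the product rule, $\tn{w\bv_\ell}\prec\tn w$ and $\tn{\langle\bv_\ell,\phi\rangle}\prec\tn\phi$. Put $\mu_\ell=\varepsilon_\ell+\theta_{\ell/2}$ and
\[
Z:=\frac{\sqrt N}2\sum_{\ell\le L}\Big[\frac{\theta_\ell}{1+\theta_\ell}(X_\ell-\mu_\ell)+\theta_{\ell/2}\Big]\bv_\ell .
\]
With overwhelming probability, $Z$ is the gradient of $\log\Lambda^\theta_L(X)$.

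\begin{lemma}\label{lem:score}
Uniformly in $\ell\le L$, $w$ and $\phi$,
\begin{align}
(1+\theta_\ell)\E\langle\bv_\ell,\nabla w\rangle&=\frac{\sqrt N}2\E\big[(X_\ell-\mu_\ell)w\big]+O_\prec(N^{-\sigma}\tn w),\label{eq:scalar}\\
\E\,\dv\phi&=-\E\langle Z,\phi\rangle+O_\prec(N^{-\sigma}\tn\phi).\label{eq:score}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:exact} and Proposition \ref{prop:avg},
\begin{equation}\label{eq:star}
\E\Big[\dv\phi+\sum_{k,l}\bar A_{kl}\partial_l\phi_k+\sum_{k<l}\bar A_{kl}\phi[k,l]\Big]=O_\prec(N^{-\sigma}\tn\phi).
\end{equation}
Take $\phi=w\bv_\ell$. The terms with a derivative on $w$ add up to $\langle(I+\bar A)\bv_\ell,\nabla w\rangle$, and $|\bar A\bv_\ell-\theta_\ell\bv_\ell|\prec N^{-1}$. By \eqref{eq:Udiff} and \eqref{eq:cheb}, the coefficient of $w$ is
\[
\dv\bv_\ell+\frac{\sqrt N}2\sum_{n=1}^{\ell-1}\langle\bv_n,\bar A\bv_{\ell-n}\rangle+O_\prec(N^{-1/2})=\frac{\sqrt N}2(\mu_\ell-X_\ell)+O_\prec(N^{-1/2}).
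\]
This proves \eqref{eq:scalar}.

Now let $\phi$ be general, and put $w_\ell=\langle\bv_\ell,\phi\rangle$. The second term in \eqref{eq:star} equals $\sum_\ell\theta_\ell\langle\bv_\ell,\nabla w_\ell\rangle+O_\prec(N^{-1/2}|\phi|)$. By \eqref{eq:scalar} and (A3), it produces the part of $\E\langle Z,\phi\rangle$ that contains $X_\ell-\mu_\ell$.

For the third term, write $N\bar A_{kl}=\mathcal K(\lambda_k,\lambda_l)$ with $\mathcal K=\sum_{\ell\le L}\theta_\ell v_\ell\otimes v_\ell$, and define the spectral field $\psi_k=\mathcal K(\lambda_k,\lambda_k)\phi_k$. Then
\begin{align*}
\sum_{k<l}\bar A_{kl}\phi[k,l]&=\frac1N\Big(\dv\psi-\sum_k\partial_k\psi_k\Big)+\sum_kb_k\phi_k,\\
b_k&:=\frac{\lambda_k}2\mathcal K(\lambda_k,\lambda_k)-\frac1N\sum_{l\ne k}\frac{\mathcal K(\lambda_k,\lambda_k)-\mathcal K(\lambda_k,\lambda_l)}{g_{kl}}.
\end{align*}
By \eqref{eq:exact} and Proposition \ref{prop:ETH}, $|\E\,\dv\psi|\prec\|\sD\psi\|_2\prec\tn\phi$. Moreover $|\sum_k\partial_k\psi_k|\le\sqrt N|\sD\psi|$. Hence the terms with $\psi$ are negligible. By rigidity and \eqref{eq:Udiff}, up to an error $O_\prec(N^{-1})$,
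\[
b_k=\sum_{\ell\le L}\theta_\ell U_{\ell-1}(\lambda_k)\Big(\frac{\lambda_k}2U_{\ell-1}(\lambda_k)-U_{\ell-2}(\lambda_k)\Big)=\frac12\sum_{\ell\le L}\theta_\ell U_{2\ell-1}(\lambda_k).
\]
This gives the remaining part of $Z$.
\end{proof}

Taking $w=1$ and $w=X_\ell-\mu_\ell$ in \eqref{eq:scalar}, we find that $X_\ell$ has mean $\mu_\ell$ and variance $2\ell(1+\theta_\ell)$, up to $O_\prec(N^{-\sigma})$. Thus
\begin{equation}\label{eq:Znorm}
\frac1N\|Z\|_2^2=\mathcal I(S)+O_\prec(N^{-\sigma}),\qquad\mathcal I(S):=\sum_{\ell\geq1}\Big[\frac{\ell\theta_\ell^2}{2(1+\theta_\ell)}+\frac{\theta_\ell^2}4\Big].
\end{equation}
Differentiation shows that $\mathcal I(S(t))=-\frac{\dd}{\dd t}\mathcal H(S(t))$, and we have $\mathcal I(S(t))\prec e^{-t}$.

\subsection{Proof of Theorem \ref{thm:KL}}

Let $\mathcal T_sF(X)=\E F(e^{-s/2}X+\sqrt{1-e^{-s}}H^{\rm GOE})$ be the Ornstein--Uhlenbeck semigroup on symmetric matrices, acting componentwise on fields. Its generator is $N^{-1}\dv\nabla$, and $\mathcal T_s\dv=e^{-s/2}\dv\mathcal T_s$. For $t>0$, conjugate the matrix with profile $S(t)$ by an independent Haar orthogonal matrix, and let $f_t$ be the density of the result with respect to the GOE. This is a smooth positive invariant function, equal to $\dd P_t/\dd Q$. Since the law is a compact mixture of non-degenerate Gaussians, $\nabla\log f_t$ is a spectral field. Write $\E_t$ for the expectation under $S(t)$ and $I(t)=N^{-1}\E_t|\nabla\log f_t|^2$. De Bruijn's identity and the standard decay of the Fisher information read
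\[
\KL(P_{t_0}\|Q)=\int_{t_0}^\infty I(t)\dd t,\qquad I(t+s)\le e^{-s}I(t).
\]
Also, $\E_t\dv\phi=-\E_t\langle\phi,\nabla\log f_t\rangle$ for every spectral field $\phi$.

\emph{Upper bound.} Let $N^{-2+\delta/2}\le s\le1$, $\Xi=\nabla\log f_{t+s}$ and $\Phi=\mathcal T_s\Xi$. Bessel's inequality for the Hermite polynomials of degree $j$ gives
\[
|\nabla^j\Phi|^2\le j!\,(N/2s)^j\,\mathcal T_s|\Xi|^2\qquad(j=0,1,2),
\]
where the derivatives are taken in the matrix. The entries of $\sD\phi$ and $\nabla\sD\phi$ are entries of $\nabla\Phi$ and $\nabla^2\Phi$ at $\mathrm{diag}(\lambda)$. Since $N^{-3/2+\delta/4}\sqrt{N/s}\le1$, we obtain $\tn\phi\le CN\sqrt{I(t+s)/s}$ under $\E_t$. On the other hand,
\[
NI(t+s)=-\E_{t+s}\dv\Xi=-e^{-s/2}\E_t\dv\phi .
\]
We apply \eqref{eq:score} and \eqref{eq:Znorm} to $S(t)$ and use $\|\phi\|_2^2\le NI(t+s)$. The result is
\begin{equation}\label{eq:Iup}
\sqrt{I(t+s)}\le\sqrt{\mathcal I(S(t))}+O_\prec\big(N^{-\sigma/2}+N^{-\sigma}s^{-1/2}\big).
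\end{equation}
In particular $I(2)\prec1$, so the times beyond $\log N$ contribute $O_\prec(N^{-1})$ to the entropy. For $t_0/2\le t\le\log N$ take $s=N^{-\sigma/2}t$. Squaring \eqref{eq:Iup} and integrating, where $\int\dd t/t\prec1$, we get
\[
\KL(P_{t_0}\|Q)\le\mathcal H(S)+O_\prec(N^{-\sigma/2}).
\]

\emph{Lower bound.} Let $Z$ be the field associated with $S(t)$. Since $\tn Z\prec N$, \eqref{eq:score} gives $\E_t\langle Z,\nabla\log f_t\rangle=\E_t|Z|^2+O_\prec(N^{1-\sigma})$. Expanding $\E_t|\nabla\log f_t-Z|^2\ge0$, we find $I(t)\ge\mathcal I(S(t))-O_\prec(N^{-\sigma})$. Integration over $[t_0,\log N]$ gives the matching lower bound.

\emph{Conclusion.} Together with Proposition \ref{prop:small}, this proves \eqref{eq:KL} with the error $N^{-\sigma/3}$ for every sequence with $M=N^{o(1)}$. If $S_{ij}\ge N^{-2}$, then $S=S'(t_0)$ for a profile $S'$ that is admissible with parameters $c_0/2$ and $2M$. Since $\mathcal H(S')-\mathcal H(S)\prec t_0$, the last claim follows with the same error.

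Finally, there is an integer $j$ such that these bounds hold for all large $N$ and all $N^{1/j}$-admissible profiles. Otherwise we could choose $N_1<N_2<\cdots$ and $N_j^{1/j}$-admissible counterexamples, which would form a sequence with $M=N^{o(1)}$. The theorem follows with $c=\min(\sigma/3,1/j)$.\qed

\section{Likelihood Ratio and Phase Transition}\label{sec:LR}

\subsection{Proof of Theorem \ref{thm:LR} and Corollary \ref{cor:test}}

Fix $n$, and let $\varphi(s)=\E\exp(\ii\sum_{\ell\le n}s_\ell X_\ell)$. With overwhelming probability $\nabla X_\ell=\ell\sqrt N\bv_\ell$. Hence \eqref{eq:scalar} gives
\[
\partial_{s_\ell}\varphi=\big(\ii\mu_\ell-2\ell(1+\theta_\ell)s_\ell\big)\varphi+o(1)
\]
locally uniformly in $s$. The finite-dimensional laws of $X$ therefore converge to those of $\nu_\vartheta$ under $P_S$ and $P_{t_0}$, and to those of $\nu_0$ under $Q$.

Let $\psi$ be $\log\Lambda_n^\vartheta$ truncated at the levels $\pm b$, and let $Q_\psi$ be the probability measure proportional to $e^{\psi(X)}Q$. Since $\psi$ is bounded and continuous, Theorem \ref{thm:KL} gives
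\[
\KL(P_{t_0}\|Q_\psi)=\KL(P_{t_0}\|Q)-\E_{t_0}\psi+\log\E_Qe^\psi\longrightarrow\KL(\nu_\vartheta\|\nu_0)-\E_{\nu_\vartheta}\psi+\log\E_{\nu_0}e^\psi .
\]
As $b\to\infty$, we have $\E_{\nu_0}e^\psi\to1$, and the right side tends to the relative entropy of the coordinates $\ell>n$. This vanishes as $n\to\infty$. By Pinsker's inequality and the first bound in \eqref{eq:KL},
\begin{equation}\label{eq:tilt}
\lim_{n\to\infty}\limsup_{b\to\infty}\limsup_{N\to\infty}\big\|P_S-e^{\psi(X)}Q\big\|_{\rm TV}=0.
\end{equation}
Since $(X_1,\dots,X_n)$ is tight under $Q$, this implies \eqref{eq:LR}.

By Kakutani's theorem, $\nu_\vartheta$ and $\nu_0$ are equivalent, and $\Lambda_n^\vartheta\to\dd\nu_\vartheta/\dd\nu_0$ in $L^1(\nu_0)$. Thus $\mathcal L_N$ converges in law under $Q$ to a positive variable of mean one. Le Cam's first lemma gives mutual contiguity. Applying \eqref{eq:tilt} to $S$ and $S'$, and using $\E_Q|e^\psi-e^{\psi'}|\to\E_{\nu_0}|e^\psi-e^{\psi'}|$, we obtain \eqref{eq:TV}.

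The smallest error of a test is $1-\TV(P_S,Q)$, so the first claim of Corollary \ref{cor:test} is a case of \eqref{eq:TV}. The error of the proposed test converges to that of the likelihood ratio test between the first $n$ coordinates of $\nu_\vartheta$ and $\nu_0$. Letting $n\to\infty$ proves the second claim.\qed

\subsection{Proof of Corollary \ref{cor:graph} and Theorem \ref{thm:transition}}

We first record two conditions under which $\TV(P_S,Q)\to1$.
\begin{enumerate}[(i)]
\item $\Tr S$ tends to $0$ or $\infty$. Indeed, $\Tr H\sim\mathcal N(0,2\Tr S)$.
\item (A1) holds with a fixed $M$, and $\max_a\zeta_a\to1$.
\end{enumerate}
For (ii), pass to a subsequence along which each $\theta_\ell$ converges. The limits are at least $1$ for even $\ell$. For fixed $t>0$ the sequence $S(t)$ is regular. Moreover $\TV(P_S,Q)\ge\TV(P_t,Q)$, because $P_t$ is the image of $P_S$ under a Markov kernel that preserves $Q$. In the Gaussian limit for $S(t)$, each even coordinate $\ell\le1/t$ has at least $1+e^{-1}$ times the variance that it has under $\nu_0$. The Hellinger affinity is then at most $Ce^{-c/t}$. We use \eqref{eq:TV} and let $t\to0$.

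A fixed $B$ satisfies (A1). If $B$ is irreducible and $B_{\alpha\alpha}>0$ for some $\alpha$, then (A2) holds by the Perron--Frobenius theorem. So does (A3), since $\Tr B^\ell\ge B_{\alpha\alpha}^\ell$ and $\Tr B^\ell\to1$. In the other cases (i) or (ii) applies. Finally, $\nu_\vartheta=\nu_{\vartheta'}$ if and only if $\Tr B^\ell=\Tr (B')^\ell$ for all $\ell\ge1$. This proves Corollary \ref{cor:graph}.

In Theorem \ref{thm:transition} we take for $d_a$ the real Fourier basis of $\mathbb Z_K$, so that $|d_a(i)|\le\sqrt2$. In the model \eqref{eq:sym}, $\theta_\ell=(K-1)\zeta^\ell$. If the ratio of the variances is bounded above and below, both are of order $1/N$, and the sequence is regular. If the ratio tends to $0$, then (i) holds. If it tends to $\infty$, every subsequence has a further subsequence that satisfies (i) or (ii).

In the ring model $\Tr S=\max NS_{ij}=r$, and
\[
\zeta_a=\frac{\sin(\pi a/r)}{(2W+1)\sin(\pi a/K)},\qquad -K/2<a\le K/2,\quad a\ne0 .
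\]
Thus $0\le\zeta_a\le1-c'a^2/r^2$ for $|a|\le r$, and $|\zeta_a|\le r/(2|a|)$ for $|a|>r$. Convolution preserves symmetric unimodal functions on $\mathbb Z_K$, so the diagonal entries of $B^\ell$ are the largest ones and $\theta_\ell\ge0$. The profile is therefore $Cr^2$-admissible with $c_0=1/2$. By Theorems \ref{thm:LR} and \ref{thm:KL} and by (i), only the order of $\mathcal H(S)$ remains to be found. We have $\mathcal H(S)\ge\theta_1^2/8=(r-1)^2/8$. The bounds on $\zeta_a$ give $\theta_\ell\le Cr/\sqrt\ell$ and $\sum_{\ell\ge2}\theta_\ell\le\sum_a\zeta_a^2/(1-|\zeta_a|)\le Cr^2$. Hence $\mathcal H(S)\le Cr^2$.\qed

\section{Conclusion and Future Works}\label{sec:concl}

Centering a block model does not remove the communities from its spectrum. For regular profiles, what remains is exactly the Gaussian experiment \eqref{eq:nu}, which depends on the profile only through the numbers $\Tr S^\ell$.

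Several questions are left open. For profiles with exact zeros, we computed the entropy only after regularization. We also proved the order $(N/W)^2$ only for $W\ge N^{1-c}$. We conjecture that it persists down to $W\approx\sqrt N$, where the entropy per eigenvalue would become of order one and the localization transition takes place. It would also be interesting to treat non-Gaussian entries with a density, and to combine a degenerate profile with the low-rank signal of \cite{HLY}.

\appendix

\section{Preliminaries}\label{app:pre}

We write $X\prec Y$ or $X=O_\prec(Y)$ if $\P(|X|>N^\epsilon Y)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$, uniformly in all parameters. For deterministic quantities this means $|X|\le N^\epsilon Y$. An event has overwhelming probability if its complement has probability $O(N^{-D})$ for every $D$. If $Y\geq N^{-C}$ is deterministic and the moments of $X$ are polynomially bounded in $N$, then $X\prec Y$ implies the same bound in every $L^p$. We use this without comment, combined with the Cauchy--Schwarz inequality when an arbitrary test function is present.

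Let $\rho$ be the semicircle law, and define $\gamma_k\in[-2,2]$ by $\rho([-2,\gamma_k])=k/N$.

\begin{theorem}[Rigidity, {\cite[Section 7]{EKYY}}]\label{thm:rigid}
Consider a real symmetric matrix with independent centered Gaussian entries whose matrix of variances is stochastic, with entries at most $N^{-1+o(1)}$. Suppose that this matrix of variances has a simple eigenvalue $1$ and that the rest of its spectrum lies in $[-1+c,1-N^{-o(1)}]$. Then $|\lambda_k-\gamma_k|\prec\Delta_k$ uniformly in $k$.
\end{theorem}

Our variances have row sums $1+S_{ii}$. To apply the theorem, we solve $(1+y_i)\sum_j(1+\delta_{ij})S_{ij}(1+y_j)=1$. The linearization $I+S$ has the inverse $I-S+S(I+S)^{-1}S$, whose $\ell^\infty$ operator norm is at most $CM$. The contraction principle gives a solution with $\max|y_i|\prec1/N$. Theorem \ref{thm:rigid} applies to the matrix with entries $\sqrt{(1+y_i)(1+y_j)}H_{ij}$, which is within $O_\prec(1/N)$ of $H$ in norm. So its conclusion holds for $H$.

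In particular, the empirical distribution function is uniformly within $O_\prec(1/N)$ of that of $\rho$. With $\tr=N^{-1}\Tr$ and $m_{sc}$ the Stieltjes transform of $\rho$, it follows that
\begin{equation}\label{eq:local}
|\tr(H-z)^{-1}-m_{sc}(z)|\prec\frac1{N|\im z|}.
\end{equation}
Also, for any $\epsilon>0$, with overwhelming probability $|g_{kl}|\ge c|k-l|/N$ whenever $|k-l|\ge N^\epsilon$. Hence, for $\eta\ge0$,
\begin{equation}\label{eq:R}
\sum_k\Big(\sum_{l\ne k}\frac1{|g_{kl}+\ii\eta|}\Big)^2\prec N^3+\mathcal G_\eta,\qquad\mathcal G_\eta:=\sum_{k\ne l}\frac1{g_{kl}^2+\eta^2}.
\end{equation}

The polynomials $U_n$ are orthonormal for $\rho$. With $U_{-1}=0$, they satisfy $xU_n=U_{n+1}+U_{n-1}$, $2T_\ell(x/2)=U_\ell-U_{\ell-2}$, and
\begin{equation}\label{eq:Udiff}
\frac{U_{\ell-1}(x)-U_{\ell-1}(y)}{x-y}=\sum_{m+n=\ell-2}U_m(x)U_n(y).
\end{equation}

\begin{lemma}\label{lem:cheb}
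The estimates \eqref{eq:cheb} hold for $\ell,n\le L$.
\end{lemma}

\begin{proof}
The first two follow from rigidity. Let $s_n=\sum_kU_n(\lambda_k)$, so that $s_0=N$ and $s_n\prec1$ for $1\le n\le L$. With overwhelming probability, \eqref{eq:Udiff} gives
\[
2\sqrt N\,\dv\bv_\ell=\sum_kU'_{\ell-1}(\lambda_k)+\sum_{m+n=\ell-2}s_ms_n-N(s_\ell+s_{\ell-2}).
\]
The first sum is $N\varepsilon_\ell+O_\prec(1)$, by \eqref{eq:Udiff} at $x=y$. The rest is $-NX_\ell+O_\prec(1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:ETH}}\label{app:ETH}

\begin{lemma}\label{lem:two}
Fix $\epsilon>0$. Let $G=(H-z)^{-1}$, $m=m_{sc}(z)$ and $\sn=N\im z\im m$, and use primes for a second point $z'$. Uniformly for $\sn_*:=\min(\sn,\sn')\ge N^\epsilon$,
\[
|\tr GD_a|\prec(N\sn)^{-1/2},\qquad\Big|\tr GD_aG'D_b-\frac{\delta_{ab}\,mm'}{1-\zeta_amm'}\Big|\prec\sn_*^{-1/2}.
\]
\end{lemma}

The lemma implies $\tr(\im G\,D_a\im G'\,D_a)\prec1$. Take $z=\gamma_k+\ii N^{2\epsilon}\Delta_k$ and $z'=\gamma_l+\ii N^{2\epsilon}\Delta_l$, for which $\sn_*\ge cN^{2\epsilon}$. By rigidity, the term $(k,l)$ in the spectral decomposition of this trace is at least $c(D^a_{kl})^2/(N^{1+4\epsilon}\Delta_k\Delta_l)$. This proves Proposition \ref{prop:ETH}. We now prove Lemma \ref{lem:two}.

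\subsection{The flow}

Let $H_t$, $0\le t\le1$, be the matrix Brownian motion with $H_0=0$ and $H_1=H$. For a non-real $m$ with $|m|\le1$, put
\[
z_t=-1/m-tm,\qquad\eta_t=|\im z_t|,\qquad\sn_t=N\eta_t|\im m|,\qquad G=(H_t-z_t)^{-1}.
\]
Then $m$ is the Stieltjes transform at $z_t$ of the semicircle law of variance $t$. The sets $\mathcal M_t=\{m:\sn_t\ge N^\epsilon\}$ decrease in $t$. At a fixed time, moving $z_t$ vertically away from the real axis decreases $|m|$ and increases $\sn_t$, so it keeps $m$ in $\mathcal M_t$. Since $\dot\eta_t=-|\im m|$,
\begin{equation}\label{eq:ints}
\int_0^t\frac{\dd s}{N\eta_s^2}\le\frac1{\sn_t},\qquad\int_0^t\frac{\sqrt{\sn_s}}{N\eta_s^2}\dd s\le\frac2{\sqrt{\sn_t}}.
\end{equation}
We usually omit the time index and write $\eta_*=\min(\eta,\eta')$. Set $\zeta_0=1$, $D_0=I$, $y_0=\tr G-m$, and for $a,b\ge1$,
\[
y_a=\tr GD_a,\qquad\Theta_a=\frac{mm'}{1-t\zeta_amm'},\qquad Y_{ab}=\tr GD_aG'D_b-\delta_{ab}\Theta_a .
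\]
All $y_a$ and $Y_{ab}$ vanish at $t=0$. By \eqref{eq:local} and scaling, $|y_0|\prec1/(N\eta)$. It\^o's formula gives
\[
\dd G=-G\dd H\,G+G(\mathcal S[G]-m)G\dd t,\qquad\mathcal S[X]=\sum_{c\ge0}\zeta_c\tr(XD_c)D_c+S\circ X^T,
\]
and $\mathcal S[G]-m=\sum_{c\ge0}\zeta_cy_cD_c+S\circ G$. Write $[X]=(\tr XX^*)^{1/2}$. Then $[S\circ X]\le M[X]/N$, and the quadratic variation of $\tr(X\dd H)$ has rate at most $2M[X]^2/N^2$.

Let $\kappa=\epsilon/10$. Let $\tau$ be the infimum of the times $t\le1$ at which one of the bounds
\begin{equation}\label{eq:stop}
|y_a|\le N^\kappa(N\sn)^{-1/2},\qquad|Y_{ab}|\le N^\kappa\sn_*^{-1/2}\qquad(a,b\ge1,\ m,m'\in\mathcal M_t)
\end{equation}
fails, with $\tau=1$ if there is no such time.

\subsection{Bounds before the stopping time}

Let $t\le\tau$ and $m,m'\in\mathcal M_t$. By \eqref{eq:stop}, $|\tr\im G\,D_a\im G'\,D_a|\le2M$. Let $\mathsf G=(GG^*)^{1/2}$. For $z=E\pm\ii\eta$ we have $\mathsf G\le2\int_\eta^\infty\im(H_t-E-\ii y)^{-1}\dd y/y$. Here $\eta\ge1/N$, and the range $y\ge N$ contributes at most $2/N$. Hence
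\begin{equation}\label{eq:absG}
\tr\mathsf GD_a\mathsf G'D_a\prec1 .
\end{equation}
We also have
\begin{equation}\label{eq:chains}
[G]\prec\frac{\sqrt{\sn/N}}\eta,\qquad[GD_aG']\prec\frac1{\sqrt{\eta\eta'}},\qquad[GD_aG'D_bG]\prec\frac{\sqrt N}\eta,\qquad|\tr G^2D_aG'D_b|\prec\frac1\eta .
\end{equation}
The first two bounds follow from $GG^*=\im G/\im z$. The third quantity is at most $\sqrt N\eta^{-1}[\mathsf G^{1/2}D_a\mathsf G'^{1/2}]\,[\mathsf G'^{1/2}D_b\mathsf G^{1/2}]$, so \eqref{eq:absG} applies. The fourth bound follows from the spectral decomposition and \eqref{eq:absG}.

By the Cauchy--Schwarz inequality, \eqref{eq:absG} and the first bound in \eqref{eq:chains}, used for either $z$ or $z'$,
\begin{equation}\label{eq:diag}
\frac1N\sum_k\frac{|D^a_{kk}|}{|\lambda_k-z||\lambda_k-z'|}\prec\frac{\sqrt{\sn_*/N}}{\eta_*}.
\end{equation}
Without the absolute values there is a better bound,
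\begin{equation}\label{eq:GGD}
|\tr GG'D_a|\prec\frac{N^\kappa}{\sqrt N\eta_*}.
\end{equation}
To see this, suppose that $\eta'\ge\eta$, and move $z'$ away from the real axis by $h=\eta/\sqrt{\sn_*}$ to a point $z''$. Then $|z-z''|\ge h$, so the resolvent identity and \eqref{eq:stop} give $|\tr GG''D_a|\le2N^\kappa(N\sn_*)^{-1/2}/h$. The difference $\tr G(G'-G'')D_a$ is at most $h/\eta$ times the left side of \eqref{eq:diag}. This proves \eqref{eq:GGD}.

\subsection{Estimates on \texorpdfstring{$y_a$ and $Y_{ab}$}{y and Y}}

Here we take $m'=m$ first. The martingale part of $y_a$ is $-\tr(GD_aG\dd H)$, whose quadratic variation has rate $O_\prec(N^{-2}\eta^{-2})$. By \eqref{eq:stop}, \eqref{eq:chains} and \eqref{eq:diag}, the drift is
\[
\sum_{c\ge0}\zeta_cy_c\tr GD_cGD_a+\tr\big((S\circ G)GD_aG\big)=\zeta_a\Theta_ay_a+N^{-1/2}O_\prec\Big(\frac{\sqrt\sn}{N\eta^2}+\frac{N^{2\kappa}}\sn\Big).
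\]

For general $m'$, the martingale part of $Y_{ab}$ is $-\tr((GD_aG'D_bG+G'D_bGD_aG')\dd H)$, with rate $O_\prec(N^{-1}\eta_*^{-2})$. The drift is $F_0+F+F'$, where
\[
F_0=\tr\big(\mathcal S[GD_aG']G'D_bG\big)-\delta_{ab}\zeta_a\Theta_a^2,\qquad F=\tr\big((\mathcal S[G]-m)GD_aG'D_bG\big),
\]
and $F'$ is obtained from $F$ by exchanging $(m,a)$ with $(m',b)$.

In $F_0$, the terms with $c\ge1$ and the subtracted term add up to $(\zeta_a\Theta_a+\zeta_b\Theta_b)Y_{ab}+\sum_{c\geq1}\zeta_cY_{ac}Y_{cb}$. The term $c=0$ is bounded by \eqref{eq:GGD}, and the Hadamard product by \eqref{eq:chains}. In $F$, the term $c=0$ is $O_\prec(1/(N\eta^2))$. Each term with $c\ge1$ is at most $M^2|\zeta_cy_c|\,[G]\,[GD_aG']$, and the Hadamard product contributes at most $MN^{-1}[G]\,[GD_aG'D_bG]$. Altogether,
\[
F_0+F+F'=(\zeta_a\Theta_a+\zeta_b\Theta_b)Y_{ab}+O_\prec\Big(\frac{N^{2\kappa}}{\sn_*}+\frac{N^{2\kappa}}{N\eta_*^2}+\frac{\sqrt\sn}{N\eta^2}+\frac{\sqrt{\sn'}}{N\eta'^2}\Big).
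\]

By (A2), $\int_0^1|\zeta_a\Theta_a|\dd t\le\log M$. We use \eqref{eq:ints}, the Burkholder--Davis--Gundy inequality and Gr\"onwall's lemma, and note that $N^{2\kappa}\le\sqrt{\sn_*}$. For deterministic $t$ and $m,m'\in\mathcal M_t$, we obtain
\[
|y_a(t\wedge\tau)|\prec(N\sn_t)^{-1/2},\qquad|Y_{ab}(t\wedge\tau)|\prec\min(\sn_t,\sn'_t)^{-1/2}.
\]
The case $|m|\le N^{-3}$ or $|m'|\le N^{-3}$ is trivial. A union bound over an $N^{-100}$-net of the other triples $(t,m,m')$, together with the H\"older continuity of $H_t$, shows that with overwhelming probability \eqref{eq:stop} holds at time $\tau$ with $N^{\kappa/2}$ in place of $N^\kappa$. By continuity, $\tau=1$ on this event. Taking $t=1$ proves Lemma \ref{lem:two}.\qed

\section{Level Repulsion}\label{app:rep}

\begin{lemma}\label{lem:rep}
We have $\P(\mathcal G_0>N^{3+2\delta})\le CN^{-2\delta}\log N$.
\end{lemma}

\begin{proof}
Let $N^{-2}\le\eta\le1$ and $\psi(g)=g/(g^2+\eta^2)$. We apply \eqref{eq:exact} to $\phi_k=\sum_m\psi(g_{km})$, the gradient of the smooth invariant function $\frac14\sum_{k,m}\log(g_{km}^2+\eta^2)$. First, $\frac N2\sum_k\lambda_k\phi_k\le N^3/4$. In the rest of $\dv\phi$, the terms that involve two eigenvalues add up to
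\[
\sum_{k\ne l}\Big(\psi'(g_{kl})+\frac{\psi(g_{kl})}{g_{kl}}\Big)=-\eta\,\partial_\eta\mathcal G_\eta .
\]
Three eigenvalues with consecutive differences $p,q>0$ contribute
\[
\frac{(p+q)^2\psi(p+q)-p^2\psi(p)-q^2\psi(q)}{pq(p+q)}\ge0,
\]
since $g\psi(g)$ increases for $g>0$. Thus $\dv\phi\ge-\eta\partial_\eta\mathcal G_\eta-N^3/4$. Next,
\[
\phi[k,l]=\frac2{g_{kl}^2+\eta^2}-\re\sum_{m\ne k,l}\frac1{(g_{km}+\ii\eta)(g_{lm}+\ii\eta)}.
\]
By \eqref{eq:R}, the $\ell^1$ norm of $\sD\phi$ is $O_\prec(N^3+\mathcal G_\eta)$. The entries of $A$ and $A'$ are $O_\prec(N^{-1/3})$, so \eqref{eq:exact} yields
\[
-\eta\,\partial_\eta\E\mathcal G_\eta\le N^3+N^{-1/4}\E\mathcal G_\eta .
\]
As $\mathcal G_1\le N^2$, Gr\"onwall's lemma gives $\E\mathcal G_{N^{-2}}\le CN^3\log N$. If $\mathcal G_{N^{-2}}<N^4/2$, all gaps exceed $N^{-2}$ and $\mathcal G_0\le2\mathcal G_{N^{-2}}$. Markov's inequality finishes the proof.
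\end{proof}

Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $\chi=\chi_0(N^{-3-2\delta}\mathcal G_0)$. Since $\sum_{k\neq l}|g_{kl}|^{-3}\le\mathcal G_0^{3/2}$,
\begin{equation}\label{eq:chi}
\P(\chi\ne1)\prec N^{-2\delta},\qquad\sum_k|\partial_k\chi|\le CN^{3/2+\delta}\mathbf 1_{\chi\ne1}.
\end{equation}
On the support of $\chi$, the spectrum is simple and the eigenvectors are locally smooth. There, by \eqref{eq:R},
\begin{equation}\label{eq:Rchi}
\sum_k\Big(\sum_{l\ne k}\frac1{|g_{kl}|}\Big)^2\prec N^{3+2\delta},\qquad\max_k\sum_{l\ne k}\frac{\Delta_l}{|g_{kl}|}\prec N^{5/6+\delta}.
\end{equation}
Combining this with \eqref{eq:pert} and Proposition \ref{prop:ETH}, we obtain the following rule on the support of $\chi$:
\begin{equation}\label{eq:rule}
|V_{lm}|\prec v\sqrt{\Delta_l\Delta_m}\ \text{ for all }l\ne m\quad\Longrightarrow\quad|\partial_VD^a_{lm}|\prec vN^{5/6+\delta}\sqrt{N\Delta_l\Delta_m}\ \text{ for all }l,m .
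\end{equation}

\section{Proof of Proposition \ref{prop:avg}}\label{app:avg}

\subsection{Averages over windows}

Let $J=\lfloor N^\alpha\rfloor$ with a fixed $\alpha\in(0,1/100]$. Divide $\{k:\hat k\ge NJ^{-3/20}\}$ into \emph{windows} of $J$ consecutive indices, discarding fewer than $J$ indices at one end. Let $\mathcal B$ be the union of the windows. Then
\begin{equation}\label{eq:bulk}
N\Delta_k\le J^{1/20}\quad(k\in\mathcal B),\qquad N\sum_{k\notin\mathcal B}\Delta_k^2\le CJ^{-1/20}.
\end{equation}
Let $\Pi$ be the orthogonal projection of $\R^N$ onto the span of the indicators of the windows. Let $A_{\mathcal B}$ and $A'_{\mathcal B}$ be the restrictions of $A$ and $A'$ to $\mathcal B\times\mathcal B$, extended by zero.

\begin{lemma}\label{lem:window}
We have $|A-A_{\mathcal B}|+|A'-A'_{\mathcal B}|+|\Pi A\Pi-\bar A|+|\Pi A'\Pi|\prec J^{-1/40}$.
\end{lemma}

\begin{proof}
The first two terms, and the part of $\bar A$ outside $\mathcal B\times\mathcal B$, are bounded by Proposition \ref{prop:ETH}, $|\bar A_{kl}|\prec1/N$ and \eqref{eq:bulk}. Let $p_a(x,y)=\sum_{n\ge0}\zeta_a^nU_n(x)U_n(y)$. On $[-2,2]^2$, this function and its gradient are $O_\prec(1)$, and $\sum_a\zeta_ap_a$ equals $\mathcal K$ up to a negligible error. It suffices to show that for windows $w\ni k_0$ and $w'\ni l_0$,
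\begin{equation}\label{eq:win}
\frac N{J^2}\sum_{k\in w,\,l\in w'}(D^a_{kl})^2=p_a(\gamma_{k_0},\gamma_{l_0})+O_\prec(J^{-1/8}),\qquad\frac{\sqrt N}J\sum_{k\in w}D^a_{kk}=O_\prec(J^{-1/8}).
\end{equation}
Let $I_w=[\gamma_{\min w-1},\gamma_{\max w}]$, which has $\rho$-measure $J/N$ and length at most $CJ^{21/20}/N$. Put $\eta=\sqrt J/N$ and $f_w(x)=\frac1\pi\int_{I_w}\im(x-E-\ii\eta)^{-1}\dd E$. We have $|f_w(x)-\mathbf 1_{I_w}(x)|\le C\eta/(\eta+\mathrm{dist}(x,\partial I_w))$. By rigidity,
\[
\sum_kN\Delta_k|f_w(\lambda_k)-\mathbf 1_{k\in w}|\prec\sqrt J,\qquad N\int|f_w-\mathbf 1_{I_w}|\dd\rho\prec\sqrt J .
\]
By Proposition \ref{prop:ETH}, we may thus replace the indicators of the windows in \eqref{eq:win} by $f_w$ and $f_{w'}$ at the cost $O_\prec(J^{-9/20})$.

The smoothed sums are integrals of the traces in Lemma \ref{lem:two}, at points with $\sn\ge cJ^{9/20}$. The errors from that lemma contribute at most $O_\prec(J^{1/10-9/40})=O_\prec(J^{-1/8})$. Since the Stieltjes transform of $U_n\rho$ is $-(-m_{sc})^{n+1}$,
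\[
\frac{mm'}{1-\zeta_amm'}=\iint\frac{p_a(x,y)\,\rho(\dd x)\rho(\dd y)}{(x-z)(y-z')}.
\]
The main term of the first sum is therefore $(N/J)^2\iint p_a\,(f_w\otimes f_{w'})\dd\rho\dd\rho=p_a(\gamma_{k_0},\gamma_{l_0})+O_\prec(J^{-1/2})$.
\end{proof}

\subsection{Rotating the eigenvectors in a window}

A \emph{monomial} is a product of at most eight factors $\sqrt ND^a_{lm}$ with $l,m\in\mathcal B$. It is \emph{even} if each of its lower indices occurs an even number of times. Every monomial is $O_\prec(J^{2/5})$. The group $SO(J)$ acts on the frame $(u_k)_{k\in w}$, and $\Av_w$ denotes the average over this action.

\begin{lemma}\label{lem:rot}
Let $F$ be an even monomial with at most four lower indices in $w$, counted with multiplicity. For a function $h(\lambda)$ as in Proposition \ref{prop:avg},
\[
\big|\E[\chi h(F-\Av_wF)]\big|\prec J^6\mathcal E(h),\qquad\mathcal E(h):=N^{-1/6+\delta}\|h\|_2+N^{-3/2}\|\nabla h\|_2 .
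\]
\end{lemma}

\begin{proof}
For distinct $j,k\in w$, let $Y=g_{kj}(u_ju_k^T+u_ku_j^T)$. By \eqref{eq:pert}, $\partial_Y$ is the infinitesimal rotation $\mathcal R_{jk}$ with $\mathcal R_{jk}u_k=u_j$ and $\mathcal R_{jk}u_j=-u_k$. It annihilates the eigenvalues and the other eigenvectors. The direction $Y$ need not lie in the support of $H$, but $\Sigma Y$ does. We show that the two directions act in almost the same way.

Let $\Psi$ be a monomial in which $j$ and $k$ occur an odd number of times and all other lower indices an even number of times. Then $\chi h\Psi Y$ does not depend on the signs of the eigenvectors, and it is a smooth field. Since $\langle H,Y\rangle=0$, \eqref{eq:IBP} gives
\begin{equation}\label{eq:rotIBP}
\E[\chi h\,\mathcal R_{jk}\Psi]=-\E[\partial_V(\chi h\Psi)]-\E[\chi h\Psi\operatorname{div}(\Sigma Y)],\qquad V:=\Sigma Y-Y .
\end{equation}

\emph{Estimate on the divergence.} For any fixed symmetric $D$, \eqref{eq:pert} yields
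\[
\operatorname{div}(DYD)=2D_{jk}(D_{kk}-D_{jj})+g_{kj}\sum_{i\in\{j,k\}}\sum_{m\ne i}\frac{D_{jm}D_{km}+D_{jk}D_{mm}}{g_{im}}.
\]
For $D=I$ every term vanishes. For $D=D_a$ we use $|g_{kj}|\prec J^{21/20}/N$, Proposition \ref{prop:ETH} and \eqref{eq:Rchi}. This gives $|\operatorname{div}(\Sigma Y)|\prec J^{11/10}N^{-1/6+\delta}$.

\emph{Estimate on $\partial_V$.} We have $V_{lm}=g_{kj}\sum_a\zeta_a(D^a_{lj}D^a_{km}+D^a_{lk}D^a_{jm})$. Hence $|V_{lm}|\prec J^{11/10}N^{-1}\sqrt{\Delta_l\Delta_m}$ for all $l,m$. By \eqref{eq:rule}, \eqref{eq:chi} and \eqref{eq:pert},
\[
|\partial_V\Psi|\prec J^{3/2}N^{-1/6+\delta},\qquad|\partial_V\chi|\prec J^{11/10}N^{-1/6+\delta},\qquad|\partial_Vh|\prec J^{11/10}N^{-3/2}|\nabla h| .
\]
Inserting these bounds in \eqref{eq:rotIBP}, we find
\begin{equation}\label{eq:inf}
\big|\E[\chi h\,\mathcal R_{jk}\Psi]\big|\prec J^2\mathcal E(h).
\end{equation}

Let $k_1,\dots,k_n$, with $n\le4$, be the lower indices of $F$ in $w$. Varying them and extending linearly defines a polynomial $F_T$ for each tensor $T\in(\R^w)^{\otimes n}$, and the map $T\mapsto F_T$ intertwines the rotations. We have $F=F_T$ for a basis tensor $T$. The Casimir operator $\mathcal C=\sum_{j<k}\mathcal R_{jk}^2$ is symmetric on $(\R^w)^{\otimes n}$. Its eigenvalues are integers, and its kernel consists of the invariant tensors. Hence $T-\Av_wT=\mathcal CT'$, where $T'$ is orthogonal to the kernel and $|T'|\le1$.

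Since $T$ is invariant under sign changes of the coordinates and $\mathcal C$ commutes with them, $T'$ is invariant as well. Therefore $\mathcal R_{jk}F_{T'}$ is a linear combination of monomials $\Psi$ of the above parity, with coefficients of $\ell^1$ norm at most $4J^2$. We apply \eqref{eq:inf} to each term of $F-\Av_wF=\sum_{j<k}\mathcal R_{jk}(\mathcal R_{jk}F_{T'})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
Take $\alpha=\delta/100$. Since $|A|+|A'|+|\bar A|\prec1$, inserting $\chi$ costs $O_\prec(N^{-\delta}\|h\|_2)$. The pairs $k,l$ in a common window contribute $O_\prec(JN^{-1/2}\|h\|_2)$, both for $A,A'$ and for $\Pi A\Pi,\Pi A'\Pi$. If $k$ and $l$ lie in different windows, we apply Lemma \ref{lem:rot} in the window of $k$ and then in that of $l$. This replaces $A_{kl}$ by $(\Pi A\Pi)_{kl}$ and $A'_{kl}$ by $(\Pi A'\Pi)_{kl}$, with the error $O_\prec(J^6N^{-1}\mathcal E(h_{kl}))$. We sum over $k,l$ by the Cauchy--Schwarz inequality and use Lemma \ref{lem:window}. The quantity to be estimated is then
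\[
O_\prec\Big(\big(N^{-\delta}+J^{-1/40}+J^6N^{-1/6+\delta}\big)\|h\|_2+J^6N^{-3/2}\|\nabla h\|_2\Big).
\]
For large $N$ we have $J^{-1/40}\le N^{-\sigma}$ and $J^6\le N^{\delta/4-\sigma}$, which proves the claim.
\end{proof}

\section{Proof of Proposition \ref{prop:small}}\label{app:small}

Up to the factor $2/N$, the matrix $\Gamma:=I+A$ is the Malliavin covariance matrix of the eigenvalues. We show that it is invertible with high probability and then integrate by parts with its inverse. Note that $\|\Gamma\|\le\|\Sigma\|\le M$.

\subsection{Estimate on \texorpdfstring{$A-\bar A$}{the overlap matrix}}

\begin{lemma}\label{lem:op}
We have $\E[\chi\Tr(A-\bar A)^4]\prec N^{-1/1000}$.
\end{lemma}

\begin{proof}
We use the windows of Appendix \ref{app:avg} with $\alpha=1/100$. Fix $a$. Let $R_{kl}=(D^a_{kl})^2\mathbf 1_{k,l\in\mathcal B}$ and $\tilde R=(I-\Pi)R$. The entries of $\tilde R$ are $O_\prec(J^{1/10}/N)$. The fourth power of its Schatten $4$-norm is
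\[
\sum_{k,n,l,m\in\mathcal B}\tilde R_{kl}\tilde R_{km}\tilde R_{nl}\tilde R_{nm}.
\]
Let $w$ be the window of $k$. The terms in which $n$, $l$ or $m$ lies in $w$ contribute $O_\prec(J^2/N)$. In the other terms we apply $\Av_w$. By Lemma \ref{lem:rot} with $h=1$, this changes the expectation of the sum against $\chi$ by $O_\prec(J^6N^{-1/6+\delta})$. With $\xi_l=(D^a_{jl})_{j\in w}$, the moments of a uniform unit vector in $\R^J$ give
\[
\Av_w(\tilde R_{kl}\tilde R_{km})=\frac{2\langle\xi_l,\xi_m\rangle^2}{J(J+2)}-\frac{2|\xi_l|^2|\xi_m|^2}{J^2(J+2)}.
\]
The matrix $\sum_{l=1}^N\xi_l\xi_l^T$ is a $J\times J$ compression of $D_a^2$. Hence the absolute values of these averages have a sum over $l,m$ of at most $4M^4/J$. The main terms thus contribute $O_\prec(N^2\cdot J^{-1}\cdot J^{1/5}N^{-2})=O_\prec(J^{-4/5})$, which dominates the two errors.

Now $R-\Pi R\Pi=\tilde R+\Pi\tilde R^T$. Summing over $a$ with the weights $\zeta_a$, we get $\E[\chi\Tr(A_{\mathcal B}-\Pi A\Pi)^4]\prec J^{-4/5}$. The Schatten $4$-norm is at most the Euclidean norm, so Lemma \ref{lem:window} gives the bound $J^{-1/10}$ for $A-\bar A$.
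\end{proof}

Define
\[
\mathcal F=\Tr(A-\bar A)^4+\sum_{\ell,n\le L}\big(\langle\bv_\ell,\bv_n\rangle-\delta_{\ell n}\big)^2,\qquad\tilde\chi=\chi\cdot\chi_0(N^{1/2000}\mathcal F).
\]
By Lemma \ref{lem:op}, \eqref{eq:cheb} and \eqref{eq:chi}, $\P(\tilde\chi\ne1)\prec N^{-2\delta}$. On the support of $\tilde\chi$, we have $\|A-\bar A\|\le2N^{-1/8000}$, and the Gram matrix of the $\bv_\ell$ is within $2N^{-1/4000}$ of the identity. By (A3), it follows that $\Gamma\ge1/(2M)$ everywhere on this support, for large $N$.

\subsection{Integration by parts with \texorpdfstring{$\Gamma^{-1}$}{the inverse covariance}}

Let $\partial^{(k)}$ be the derivative in the direction $\Sigma e_{kk}$, so that $\partial^{(k)}\lambda_l=\Gamma_{kl}$. Put
\[
x_k=\sum_{l\ne k}\frac1{g_{kl}}-\frac N2\lambda_k,\qquad x'_k=\sum_{l\ne k}\frac{A_{kl}+A'_{kl}}{g_{kl}}.
\]
Then $\dv\phi=\sum_k(\partial_k+x_k)\phi_k$ for a spectral field $\phi$. Let $\tilde\phi=\tilde\chi\Gamma^{-1}\phi$. Applying \eqref{eq:IBP} to $\sum_k\tilde\phi_ke_{kk}$ gives $\E\sum_k(\partial^{(k)}+x_k+x'_k)\tilde\phi_k=0$. We rewrite this as
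\begin{equation}\label{eq:mall}
\E[\tilde\chi\,\dv\phi]=-\E\langle\phi,\Gamma^{-1}(Z_1+Z_2+Z_3)\rangle,
\end{equation}
where
\[
Z_1=\tilde\chi(x'-Ax),\qquad(Z_2)_m=-\tilde\chi\sum_{k,l}(\partial^{(k)}A_{ml})(\Gamma^{-1})_{lk},\qquad(Z_3)_k=\partial^{(k)}\tilde\chi .
\]
The following estimates hold on the support of $\tilde\chi$.

\emph{Estimate on $Z_1$.} By \eqref{eq:Rchi} and Proposition \ref{prop:ETH}, $|x|\prec N^{3/2+\delta}$ and $|x'|\prec N^{7/6+\delta}$. By \eqref{eq:cheb}, $\langle\bv_\ell,x\rangle\prec\sqrt N$, so $|\bar Ax|\prec\sqrt N$. Therefore $|Z_1|\prec N^{3/2+\delta-1/8000}\le N^{3/2-\delta}$.

\emph{Estimate on $Z_2$.} The direction $\Sigma e_{kk}$ satisfies the hypothesis of \eqref{eq:rule} with $v=N\Delta_k$. Hence
\begin{equation}\label{eq:dA}
|\partial^{(k)}A_{ml}|\prec N^{17/6+\delta}\Delta_k\Delta_l\Delta_m .
\end{equation}
Since $\Gamma^{-1}=I-\Gamma^{-1}A$ and $|\Gamma^{-1}A|\prec1$, we have $\sum_{k,l}\Delta_k\Delta_l|(\Gamma^{-1})_{lk}|\prec|\Delta|^2$. Thus $|Z_2|\prec N^{17/6+\delta}|\Delta|^3\prec N^{4/3+\delta}$.

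\emph{Estimate on $Z_3$.} The vector $(\partial^{(k)}\chi)_k$ is $\Gamma\nabla\chi$, and $\E|\nabla\chi|\prec N^{3/2-\delta}$ by \eqref{eq:chi}. The array in \eqref{eq:dA} has Euclidean norm $O_\prec(N^{4/3+\delta})$. The corresponding arrays for $\bar A$ and for the Gram matrix have norm $O_\prec(1)$. So the derivative of the second factor of $\tilde\chi$ contributes $O_\prec(N^{4/3+\delta+1/2000})$.

Inserting the three estimates in \eqref{eq:mall}, we conclude that
\[
|\E[\tilde\chi\,\dv\phi]|\prec N^{3/2-\delta}\sup|\phi| .
\]
Let $F$ be a smooth compactly supported invariant function with $|F|\le1$. The spectral field $\nabla\mathcal T_sF$ is bounded by $\sqrt{N/s}$. Therefore
\[
\big|\E[\tilde\chi(\mathcal T_{t_0}F-F)]\big|=\frac1N\Big|\int_0^{t_0}\E[\tilde\chi\,\dv\nabla\mathcal T_sF]\dd s\Big|\prec N^{1-\delta}\sqrt{t_0}=N^{-\delta/2}.
\]
Removing $\tilde\chi$ costs $O_\prec(N^{-2\delta})$. Taking the supremum over $F$ proves Proposition \ref{prop:small}.\qed

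\end{document}
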